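# How Many Episodes Do Inverse RL and Reward-Free Exploration Need in Linear MDPs? A Minimax Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) classification and Reward-Free Exploration (RFE) both ask a learner to explore once and then answer a question about every reward. In Linear MDPs with dimension $d$ and horizon $H$, accuracy $\epsilon$ is known to require order $d^2H^3/\epsilon^2$ episodes. The best published upper bounds are $d^2H^4/\epsilon^2$ for RFE and $d^2H^5/\epsilon^2$ for IRL. We give a polynomial-time algorithm that solves both problems with $\widetilde O\big(d(d+H)H^3\log A/\epsilon^2\big)$ episodes, for $A$ actions, any state space, and every $\epsilon\le1$. Hence, for $d\ge H$ and polynomially many actions, the minimax rate of both problems is $\widetilde\Theta(d^2H^3/\epsilon^2)$, with no burn-in cost. The key fact is that the optimal value functions of all linear rewards, which have $dH$ parameters, have only about $d$ degrees of freedom at the scale that governs the error. We also prove that uniform policy evaluation requires $\Omega(d^2H^{7/2}/\epsilon^2)$ episodes. Objective-free exploration is therefore strictly harder than RFE and IRL in Linear MDPs.

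## 1 Introduction

Inverse Reinforcement Learning (IRL) asks which rewards explain the behavior of an expert [17]. Lazzati, Mutti and Metelli [12] showed that the set of such rewards cannot be learned efficiently when the state space is large. They proposed *IRL classification* instead, where the learner estimates how suboptimal the expert is under each candidate reward. This requires the optimal utility of every reward, which ties the problem to Reward-Free Exploration (RFE) [10].

The minimax rates of both problems are known in tabular MDPs [12, 16]. In Linear MDPs [11], the basic model for large state spaces, they have remained open. The CATY-IRL algorithm of [12] uses $\widetilde O(d^2H^5/\epsilon^2)$ episodes, a rate inherited from RFLin [20]. For RFE, Hu, Chen and Huang [9] obtained $\widetilde O(d^2H^4/\epsilon^2)$ and a lower bound of $\Omega(d^2H^3/\epsilon^2)$.

For a single reward, the last factor of $H$ is removed by weighting each sample with the variance of the optimal value function and exploring in the resulting geometry [3, 8]. That geometry depends on the reward, so an explorer who must serve all rewards cannot follow it. We remove the factor elsewhere, from the union bound over rewards.

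**Original Contributions.**

- We prove that uniform policy evaluation, on which the analysis in [12] rests, requires $\Omega(d^2H^{7/2}/\epsilon^2)$ episodes (Section 3).
- We show that the optimal value functions of all linear rewards have metric entropy $\widetilde O(dH/\rho)$ at scale $\rho$ (Section 4).
- We develop DARE (Design And REplay), a polynomial-time algorithm for RFE and IRL classification. It uses $\widetilde O\big(d(d+H)H^3\log(A/\delta)/\epsilon^2\big)$ episodes for every $\epsilon\le1$. With polynomially many actions, this improves the best RFE bound by a factor $\min\{d,H\}$ (Section 5).
- We deduce that the minimax rate is $\widetilde\Theta(d^2H^3/\epsilon^2)$ when $d\ge H$ and $A$ is polynomial in $d$. Together with the first result, this separates the Objective-Free Exploration problem of [12] from RFE (Section 6).

Appendix A discusses related works, and Appendices B–E contain the proofs.

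## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_M^2=v^\top Mv$. The projection of $y$ onto $[0,1]$ is $[y]_0^1$. A state-action pair is written $x=(s,a)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in the displayed quantity, so powers of $\log A$ and $\log(1/\delta)$ are not hidden.

**Markov Decision Processes.** An MDP without reward has a measurable state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$, and transition kernels $p_h$ for $h\in[H]$. Episodes start at a fixed state $s_1$; a random start costs one extra stage and one extra feature. We write $P_hf(x)=\int f\,dp_h(\cdot|x)$. The utility of a policy is $J^\pi(r)=\mathbb E^\pi\sum_hr_h(x_h)$, and $J^*(r)=\sup_\pi J^\pi(r)$.

**Linear MDPs.** As in [11, 12], the learner knows a map $\phi$ into $\mathbb R^d$ with $\|\phi(x)\|_2\le1$. The transitions satisfy $p_h(\cdot|x)=\langle\phi(x),\mu_h(\cdot)\rangle$ for unknown signed measures with $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$. Thus
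$$P_hf(x)=\phi(x)^\top w_h(f),\qquad w_h(f):=\textstyle\int f\,d\mu_h,\qquad\|w_h(f)\|_2\le\sqrt d\,\|f\|_\infty .$$
The set $\mathfrak R$ of linear rewards contains all $r_h=\phi^\top\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ and $|r_h|\le1$.

**RFE and IRL classification.** Fix $\mathcal R\subseteq\mathfrak R$. The learner explores for $\tau$ episodes. It is *$(\epsilon,\delta)$-PAC for RFE* if it returns policies $\widehat\pi_r$ such that, with probability at least $1-\delta$,
$$\sup_{r\in\mathcal R}\big(J^*(r)-J^{\widehat\pi_r}(r)\big)\le\epsilon .$$
In IRL classification [12], it also receives $\tau^E$ trajectories of an expert $\pi^E$. The *(non)compatibility* of a reward is $\overline{\mathcal C}(r)=J^*(r)-J^{\pi^E}(r)$. The learner is *$(\epsilon,\delta)$-PAC for IRL* if it returns $\widehat{\mathcal C}$ with $\sup_{r\in\mathcal R}|\widehat{\mathcal C}(r)-\overline{\mathcal C}(r)|\le\epsilon$ with probability at least $1-\delta$.

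## 3 Limitations of Uniform Policy Evaluation

A natural way to solve both problems is to estimate $J^\pi(r)$ for all rewards and all policies. In tabular MDPs this costs no more than RFE [12, Appendix D]. In Linear MDPs it cannot give the rate $d^2H^3/\epsilon^2$.

Call a policy *greedy* if $\pi_h(s)\in\arg\max_a\phi(s,a)^\top w_h$ for some vectors $w_h$. Every linear reward has a greedy optimal policy.

**Theorem 3.1 (Policy Evaluation – Lower Bound).** *Let $d\ge H$, let $H$ exceed an absolute constant, and let $\epsilon\le1$. There are a feature map with at most $d^2$ actions and a known reward $r\in\mathfrak R$ with the following property. Suppose that, in every Linear MDP with these features, an algorithm estimates $J^\pi(r)$ within $\epsilon$ for all greedy $\pi$ simultaneously, with probability at least $9/10$. Then*
$$\tau=\Omega\big(d^2H^{7/2}/\epsilon^2\big).$$

In the construction, the policies to be evaluated react to one of about $\sqrt H$ groups of next states. Each group is rare under one family of actions, and it is measured precisely only while that family is played. The explorer must therefore divide its budget among the families.

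## 4 Covering the Optimal Value Functions

An optimal algorithm must use a property of *optimal* value functions that the value functions of general policies lack. We state this property for stopped MDPs, the form needed later. Given sets $\mathcal K_h$ of state-action pairs, define $\overline V^r_{H+1}=0$ and
$$\overline V^r_h(s)=\max_a\ \mathbb 1\{(s,a)\in\mathcal K_h\}\,\big(r_h+P_h\overline V^r_{h+1}\big)(s,a).\tag{1}$$
This is the optimal value when the episode ends at the first pair outside $\mathcal K_h$. If every $\mathcal K_h$ contains all pairs, it is the usual optimal value. For a sequence $f=(f_h)_h$, let $\|f\|_\infty=\max_h\|f_h\|_\infty$.

**Proposition 4.1.** *For every $\mathcal R\subseteq\mathfrak R$ and $\rho\in(0,H]$, the set $\{\overline V^r:r\in\mathcal R\}$ contains a $\rho$-net in $\|\cdot\|_\infty$ of log-cardinality at most*
$$\frac{4dH}{\rho}\log\Big(1+\frac{8H\sqrt d}{\rho}\Big).$$

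The reason is that two optimal value functions that agree at one stage drift apart by at most $2$ per stage going backwards. It suffices to cover one stage in every $\rho/4$.

Informally, the saving arises as follows. With $n$ well-chosen episodes, a union bound over $e^t$ value sequences of magnitude $\rho$ costs an error of order $\rho\sqrt{t\,dH/n}$. A single fine net has $\rho=H$ and $t\approx dH$, which gives $n\approx d^2H^4/\epsilon^2$. By Proposition 4.1, increments of magnitude $\rho$ need only $t\approx dH/\rho$. Summing over dyadic scales gives $n\approx d^2H^3/\epsilon^2$.

## 5 DARE: A Minimax Optimal Algorithm for IRL and RFE

DARE takes a number of episodes $n$ and a parameter $\beta$. For large absolute constants $c_0,c_1$, it sets
$$\ell=\log n,\qquad m=\lceil c_0\log(nA/\delta)\rceil,\qquad\alpha=c_1\sqrt{dm\ell}.$$
We require $\beta\ge H\alpha^2$ and $n\ge\beta dH^2$.

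**Design phase.** Start with $\Gamma_h^1=I$ and $\Lambda_h^1=I/n$. Let $x_h^k=(s_h^k,a_h^k)$ be the pair visited at stage $h$ of episode $k$, and let $\phi_h^k=\phi(x_h^k)$. For $k=1,\dots,n$:

1. For each $h$, define the bonuses
$$b_h^k(x)=\alpha\|(\Gamma_h^k)^{-1/2}\phi(x)\|_2,\qquad q_h^k(x)=\beta\|(\Lambda_h^k)^{-1/2}\phi(x)\|_2^2,\qquad u_h^k=\tfrac1n+b_h^k+q_h^k .$$
Draw $G_h^k\in\{\pm m^{-1/2}\}^{m\times d}$ uniformly and independently, and form the sketch
$$\widetilde u_h^k(x)=\tfrac1n+\alpha\|G_h^k(\Gamma_h^k)^{-1/2}\phi(x)\|_2+\beta\|G_h^k(\Lambda_h^k)^{-1/2}\phi(x)\|_2^2 .$$

2. Let $\widetilde P_h^kf(x)=\phi(x)^\top(\Gamma_h^k)^{-1}\sum_{i<k}\phi_h^if(s_{h+1}^i)/\omega_h^i$. Starting from $W_{H+1}^k=0$, compute
$$W_h^k(x)=\big[4\widetilde u_h^k(x)+\widetilde P_h^kW_{h+1}^k(x)\big]_0^1,\qquad W_h^k(s)=\max_aW_h^k(s,a).$$

3. Play one episode with $\pi_h^k(s)\in\arg\max_aW_h^k(s,a)$.

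4. Set $\omega_h^k=\frac1n+b_h^k(x_h^k)+[\widetilde P_h^kW_{h+1}^k(x_h^k)]_0^1$, and update
$$\Gamma_h^{k+1}=\Gamma_h^k+\frac{\phi_h^k(\phi_h^k)^\top}{\omega_h^k},\qquad\Lambda_h^{k+1}=\Lambda_h^k+\frac{\phi_h^k(\phi_h^k)^\top}{\max\{1,q_h^k(x_h^k)\}} .$$

The phase ends by defining the *known sets*
$$\mathcal K_h=\{x:\ 2u_h^n(x)+\widetilde P_h^nW_{h+1}^n(x)\le W_h^n(x)\}.$$

The bonus $q$ builds one design for all stages, and $b$ pays for not knowing the dynamics meanwhile. The sketch reduces the number of parameters of $W_h^k$ from order $d^2$ to order $dm$, which removes the burn-in cost.

**Replay phase.** Play each of $\pi^1,\dots,\pi^n$ once more, obtaining fresh pairs $\bar x_h^k=(\bar s_h^k,\bar a_h^k)$. Thus $\tau=2n$. Define
$$\Sigma_h=\tfrac1nI+\sum_{k=1}^n\phi(\bar x_h^k)\phi(\bar x_h^k)^\top,\qquad\widehat P_hf(x)=\phi(x)^\top\Sigma_h^{-1}\sum_{k=1}^n\phi(\bar x_h^k)f(\bar s_{h+1}^k).$$

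**Planning and classification phase.** Given $r$, compute $\widehat V^r$ by recursion (1) with $\widehat P_h$ in place of $P_h$. For RFE, return the maximizing policy $\widehat\pi_r$. For IRL, return $\widehat{\mathcal C}(r)=\widehat V^r_1(s_1)-\widehat J^E(r)$, where $\widehat J^E(r)$ is the average return of the demonstrations.

Functions are evaluated only at observed or queried states. The running time is therefore polynomial in $n,d,H,A$ and $\tau^E$.

**Theorem 5.1 (Sample Complexity of DARE).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. With $n$ and $\beta$ chosen as in Appendix D.3, DARE is $(\epsilon,\delta)$-PAC for both RFE and IRL with $\tau^E=O\big(H^2(d+\log\frac1\delta)/\epsilon^2\big)$ and*

$$\mathcal R=\mathfrak R:\qquad\tau=\widetilde O\Big(\frac{dH^3}{\epsilon^2}\Big(d+H\log A+\log\frac1\delta\Big)+\frac{d^2H^3}{\epsilon}\log\frac A\delta\Big),$$

$$\mathcal R\text{ finite}:\qquad\tau=\widetilde O\Big(\frac{dH^3}{\epsilon^2}\Big(\log\frac{|\mathcal R|}\delta+H\log A\Big)+\frac{d^2H^2(d+H)}{\epsilon}\log^2\frac A\delta\Big).$$

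We make three remarks, taking $\delta$ constant.

- For $d\ge H$ and polynomially many actions, the first bound is $\widetilde O(d^2H^3/\epsilon^2)$ for *every* $\epsilon\le1$. By comparison, RFLin has a lower-order term $d^{9/2}H^6/\epsilon$ [20].
- The same rate holds with as many as $e^{d/H}$ actions once $\epsilon\le1/\log A$.
- It was conjectured in [12] that a $d^2$ dependence is unavoidable even when $|\mathcal R|=\Theta(1)$. The second bound shows that, with polynomially many actions, the leading term is linear in $d$.

## 6 Statistical Barriers and Objective-Free Exploration

### 6.1 The Minimax Rate of IRL and RFE in Linear MDPs

The next bound adapts the tabular constructions of [6, 10, 12] so as to track the size of the reward class.

**Theorem 6.1 (IRL and RFE – Lower Bound).** *Let $d\ge8$, $H\ge3$, $\epsilon\le1/120$, and let $K\le d/4$ be a positive integer. There are a feature map with at most $d$ actions and a class $\mathcal R\subseteq\mathfrak R$ with $|\mathcal R|\le dH2^K$ for which every $(\epsilon,1/10)$-PAC algorithm, for RFE or for IRL, has $\tau=\Omega(dKH^3/\epsilon^2)$. This holds for any $\tau^E$.*

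Taking $K=\lfloor d/4\rfloor$ and comparing with Theorem 5.1 gives the minimax rate.

**Corollary 6.2.** *Fix $c\ge1$ and $\delta=1/10$. Consider Linear MDPs with $H\ge3$, $d\ge\max\{H,8\}$, and at most $d^c$ actions. For every $\epsilon\le1/120$, the minimax number of episodes for RFE and for IRL classification over $\mathfrak R$ is*
$$\widetilde\Theta\big(d^2H^3/\epsilon^2\big).$$

### 6.2 Objective-Free Exploration

Objective-Free Exploration [12] asks for one exploration phase that serves a whole class of tasks. Its authors observed that RFE exploration suffices for RL and IRL, and asked which other tasks it covers. In tabular MDPs it covers policy evaluation.

Theorems 3.1 and 5.1 show that this fails in Linear MDPs. With $d\ge H$ and $A\le d^2$, all RL and IRL classification tasks together cost $\widetilde O(d^2H^3/\epsilon^2)$ episodes. Adding the evaluation of greedy policies, even under one known reward, multiplies the minimax cost by $\widetilde\Omega(\sqrt H)$.

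## 7 Conclusions

We determined the minimax rate of RFE and IRL classification in Linear MDPs with $d\ge H$ and polynomially many actions. A polynomial-time algorithm attains it without burn-in. Uniform policy evaluation is harder by a polynomial factor in the horizon.

**Limitations.** For $d<H$, our upper and lower bounds differ by a factor $H/d$. The bounds of [9, 20] do not depend on $A$, whereas ours grows with $\log A$, so we do not settle the case $\log A\gg d/H$. Proposition 4.1 needs rewards bounded at each stage; a bound on the total return is not enough.

**Future Directions.** Besides these regimes, it would be interesting to apply the covering argument to nonlinear function classes. It uses only the non-expansiveness of the Bellman operator and a cover at a single stage.

## Appendix A Related Works

**IRL classification.** The problem was introduced in [12]. The extended version [13] treats suboptimal experts and keeps the rate $d^2H^5/\epsilon^2$ for Linear MDPs. For a single reward, the problem amounts to estimating an optimal value. Meisami [15] shows that in linear bandits this cannot be done at a cost linear in $d$ when the action set is the cube, which has exponentially many vertices.

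**RFE.** The tabular rate follows from [16] and the lower bounds of [12, 18]. In Linear MDPs, the upper bound went from $d^3H^6/\epsilon^2$ [21] to $d^2H^5/\epsilon^2$ [20], which left the horizon dependence open, and then to $d^2H^4/\epsilon^2$ [9].

**A single reward.** The optimal leading regret in Linear MDPs is attained in [3, 8], and [24] reduces the additive term to $d^5H^4$. The condition $d\ge H$ also appears in the minimax result of [26] for linear mixture MDPs.

**Techniques.** We use several earlier ideas.

- Optimistic exploration driven by bonuses alone comes from [21], and bonuses of order $1/n$ come from [16].
- Computing one design for all stages and then sampling afresh follows the tabular works [14, 18].
- The weights $\omega_h^k$ combine the value-based weights of [19] with the uncertainty-based weights of [25].
- Random approximations of elliptical bonuses were used for computational reasons in [4].
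- Using independence to replace $d$ by $\log A$ goes back to linear bandits [5].
- The measure $\nu_h$ of Appendix D is the one behind the coverability of low-rank MDPs [22].
- The slow variation of optimal values across stages was used in [23], for one reward and stationary dynamics. Chaining is due to Dudley [7].

## Appendix B Proofs for Section 3

We use the following form of Assouad's lemma.

**Lemma B.1.** *Let $\mathbb P_\vartheta$, for $\vartheta\in\{\pm1\}^{\mathcal I}$, be the law of the observations, and let $\vartheta^\iota$ be $\vartheta$ with sign $\iota$ flipped. Suppose that for every $\vartheta$, with probability at least $9/10$, an estimator gets at most a tenth of the signs wrong. Then the average of $\mathrm{KL}(\mathbb P_\vartheta,\mathbb P_{\vartheta^\iota})$ over $\vartheta$ and $\iota$ is at least $1/2$.*

*Proof.* The expected fraction of wrong signs is at most $1/5$. Pair $\vartheta$ with $\vartheta^\iota$ and apply the inequalities of Pinsker and Jensen. The same fraction, averaged over $\vartheta$, is at least $\frac12(1-\sqrt{\overline{\mathrm{KL}}/2})$, where $\overline{\mathrm{KL}}$ is the average divergence. Hence $\overline{\mathrm{KL}}\ge18/25$. ∎

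In both of our constructions, flipping a sign swaps two transition probabilities $(q\pm\Delta)/(2K)$, with $\Delta\le q/2$. By the chain rule, each expected use of such a transition contributes a divergence of
$$\frac\Delta K\log\frac{q+\Delta}{q-\Delta}\le\frac{4\Delta^2}{Kq}.\tag{2}$$

### Proof of Theorem 3.1

**Instances.** Let $M=\lceil\sqrt H\rceil$, $K=\lfloor d/4\rfloor$, $H'=\lfloor H/3\rfloor$ and $\Delta=30\epsilon/H'^2$. For large $H$ we have $\Delta\le1/(2H)$. For $j,k\in[M]$, set $q_{jj}=1/H$ and $q_{jk}=(1-1/H)/(M-1)$ when $k\ne j$.

The states are $s_1$, an absorbing state $s_g$, and the triples $(k,i,\sigma)\in[M]\times[K]\times\{\pm1\}$. The actions are *stop*, which leads to $s_g$, and the pairs $(j,b)\in[M]\times[K]$. At every state $s\ne s_g$,
$$p_h\big((k,i,\sigma)\mid s,(j,b)\big)=\frac{q_{jk}+\sigma\Delta\vartheta_{hbki}}{2K}.$$
The signs $\vartheta_{hbki}$ are unknown for $h\le H'$, and are replaced by $0$ for $h>H'$. The reward is $1$ at $s_g$ during the last $H'$ stages, and $0$ otherwise.

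**Linearity.** Take $2M+2K+2\le d$ distinct standard basis vectors $e_j,e'_k,f_b,f'_i,g,g'$. Set $\phi(s_g,\cdot)=g'$ and $\phi(s_1,\text{stop})=g/2$. For $s\neq s_g$, set
$$\phi(s,(j,b))=\tfrac12(e_j+f_b),\qquad\phi((k,i,\sigma),\text{stop})=\tfrac12(g+e'_k+\sigma f'_i).$$

The measure of coordinate $e_j$ gives mass $q_{jk}/K$ to $(k,i,\sigma)$, and that of $f_b$ gives it mass $\sigma\Delta\vartheta_{hbki}/K$. Coordinates $g$ and $g'$ put masses $2$ and $1$ on $s_g$. All other coordinates have the zero measure. The squared total variations sum to at most $4M+K+5\le d$, so this is a Linear MDP. The reward belongs to $\mathfrak R$, with $\theta_h\in\{0,g'\}$.

**Policies.** Fix $b$, $k$ and $v\in\{\pm1\}^{H'\times K}$. Let $\pi_{b,k,v}$ play $(k,b)$, except that at stage $h+1$, for $h\le H'$, it stops in the states $(k,i,v_{hi})$, $i\in[K]$. This policy is greedy: use $e_k+f_b+2e'_k+\sum_iv_{hi}f'_i$ at stage $h+1$, and $e_k+f_b$ at the remaining stages. Its utility is
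$$H'\Big(1-\prod_{h\le H'}(1-y_h)\Big),\qquad y_h=\frac1{2H}+\frac\Delta{2K}\sum_iv_{hi}\vartheta_{hbki}\in[0,1/H].$$

Every partial product is at least $1-H'/H\ge2/3$. So changing one wrong entry $v_{hi}$ to $\vartheta_{hbki}$ raises the utility by at least $2H'\Delta/(3K)$.

For each $(b,k)$, select the $v$ with the largest estimated utility. When all estimates are $\epsilon$-accurate, this $v$ is $2\epsilon$-optimal. It then has at most $3\epsilon K/(H'\Delta)=H'K/10$ wrong signs, so Lemma B.1 applies.

**Divergence.** Let $n_{hjb}(\vartheta)$ be the expected number of plays of $(j,b)$ at stage $h$. By (2), flipping $\vartheta_{hbki}$ gives divergence at most $\sum_jn_{hjb}(\vartheta)\,4\Delta^2/(Kq_{jk})$. For each $j$,
$$\frac1M\sum_k\frac1{q_{jk}}\le\frac HM+2\sqrt H\le3\sqrt H .$$
Also $\sum_{j,b}n_{hjb}(\vartheta)\le\tau$. Averaging over all indices gives $\frac12\le12\Delta^2\sqrt H\,\tau/K^2$. Therefore $\tau=\Omega(d^2H^{7/2}/\epsilon^2)$. ∎

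## Appendix C Proof of Proposition 4.1

Let $w_h^r=\theta_h+w_h(\overline V^r_{h+1})$, so that $\|w_h^r\|_2\le H\sqrt d$. By (1), any two rewards satisfy
$$\|\overline V_h^r-\overline V_h^{r'}\|_\infty\le\|w_h^r-w_h^{r'}\|_2,\qquad\|\overline V_h^r-\overline V_h^{r'}\|_\infty\le2+\|\overline V_{h+1}^r-\overline V_{h+1}^{r'}\|_\infty .$$

Let $g=\lceil\rho/4\rceil$, and call the multiples of $g$ in $[H]$ checkpoints. There are at most $4H/\rho$ of them. Partition the ball of radius $H\sqrt d$ into at most $(1+8H\sqrt d/\rho)^d$ cells of diameter at most $\rho/2$. Group the rewards by the cells containing $w_h^r$ at the checkpoints.

Within a group, the values differ by at most $\rho/2$ at the checkpoints, and they agree at stage $H+1$. From any stage, a checkpoint or stage $H+1$ is reached within $g-1$ steps. So the values differ by at most $\rho/2+2(g-1)\le\rho$ everywhere. Choose one reward from each group. ∎

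## Appendix D Proofs for Section 5

Throughout, $C$ denotes an absolute constant that may change between lines and does not depend on $c_0$ or $c_1$. Each lemma below introduces an event that fails with probability at most $\delta/10$. Its conclusion holds on the intersection of that event with the preceding ones. Put
$$\kappa=\log(2dA),\qquad L=d\ell+\log\tfrac1\delta,\qquad D=\min\{\log|\mathcal R|,d\ell\}+H\kappa+\log\tfrac1\delta .$$
The choice of parameters gives $\beta\ge c_1^2HL$ and $\beta\ge c_1^2D/2$.

We use four standard facts.

- **(F1)** Let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$. Each of $\sum Y_k\le2\sum\bar Y_k+t$ and $\sum\bar Y_k\le2\sum Y_k+2t$ holds with probability at least $1-e^{-t}$.
- **(F2)** (Freedman.) Let $X_i$ be martingale differences with $\eta|X_i|\le1$. With probability at least $1-e^{-t}$, $\sum X_i\le\eta\sum\mathbb E[X_i^2\mid\text{past}]+t/\eta$.
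- **(F3)** [1] If $M_{k+1}=M_k+z_kz_k^\top$ and $y_k=\|z_k\|^2_{M_k^{-1}}\le1$, then $\sum_{k\le n}y_k\le2\log(\det M_{n+1}/\det M_1)$.
- **(F4)** [2] For fixed $z$ and uniform $G\in\{\pm m^{-1/2}\}^{m\times d}$, we have $\frac12\|z\|_2^2\le\|Gz\|_2^2\le\frac32\|z\|_2^2$ with probability at least $1-2e^{-m/24}$.

Let $\nu_1$ be the point mass at $s_1$, and let $\nu_{h+1}=\sum_{j\le d}|\mu_h^j|$. Then
$$p_h(\cdot|x)\le\nu_{h+1}\ \text{ for all }x,\qquad\nu_h(\mathcal S)\le d.\tag{3}$$
In particular, $\nu_h$ dominates the law of $s_h$ under any policy, started from $s_1$ or from any state at an earlier stage.

### D.1 The Design Phase

Let $\mathcal B_h^k$ be the set of states at which $\frac12u_h^k\le\widetilde u_h^k\le\frac32u_h^k$ fails for some action. Let $\mathcal B_h=\bigcup_k\mathcal B_h^k$.

**Lemma D.1.** $\sum_{k,h}\nu_h(\mathcal B_h^k)\le1/n$. *In particular, $s_1\notin\mathcal B_1$.*

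*Proof.* The matrix $G_h^k$ is independent of $\Gamma_h^k$ and $\Lambda_h^k$. By (F4) and (3), the sum has expectation at most $4nHdAe^{-m/24}$. Apply Markov's inequality with $c_0$ large. ∎

**Lemma D.2.** *For all $i\le k\le n$, all $h$, and all $x=(s,a)$:*

*(a)* $|(\widetilde P_h^k-P_h)W_{h+1}^k(x)|\le b_h^k(x)$.

*(b) If $s\notin\mathcal B_h^k$, then* $\min\{1,u_h^k+P_hW_{h+1}^k\}\le W_h^k\le\min\{1,7u_h^k+P_hW_{h+1}^k\}$ *at $x$.*

*(c) If $s\notin\mathcal B_h$, then* $W_h^k(s)\le8W_h^i(s)$.

*Proof.* **A uniform inequality.** Every $W_h^k$ lies in the class $\mathcal W$ consisting of the zero function and the functions
$$s\mapsto\max_a\big[4/n+\|M_1\phi(s,a)\|_2+\|M_2\phi(s,a)\|_2^2+w^\top\phi(s,a)\big]_0^1 ,$$
where $M_1,M_2\in\mathbb R^{m\times d}$ and $w\in\mathbb R^d$ have Euclidean norms at most $n^2$.

Fix $h$, $k$, $f\in\mathcal W$, and $v$ with $\|v\|_2\le1$. Let $\zeta_i=f(s_{h+1}^i)-P_hf(x_h^i)$. Let $\chi_i$ be $v^\top\phi_h^i/\omega_h^i$ clipped to $[-1/\alpha,1/\alpha]$. The coefficient $\chi_i$ is known before $s_{h+1}^i$ is drawn. Moreover $|\zeta_i|\le1$, and its conditional variance is at most $P_hf(x_h^i)$.

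Apply (F2) with $\eta=\alpha/32$. Both sides are $n^C$-Lipschitz in the $O(dm)$ parameters of $(f,v)$, so a net argument with $t=Cdm\ell$ makes the bound uniform. For $c_1$ large and all $h,k,f,v$,
$$\sum_{i<k}\chi_i\zeta_i\le\frac\alpha{32}\sum_{i<k}\chi_i^2P_hf(x_h^i)+\frac\alpha4.\tag{4}$$

**Induction.** We proceed with $k$ increasing and, for each $k$, with $h$ decreasing. Claim (c) is trivial at stage $H+1$. Let $f=W_{h+1}^k$. By (c) at stage $h+1$, (3) and Lemma D.1,
$$P_hf\le8P_hW_{h+1}^i+1/n\qquad(i\le k).\tag{5}$$
For $i<k$, claim (a) in episode $i$ gives $P_hW_{h+1}^i(x_h^i)\le\omega_h^i-1/n$. Hence $P_hf(x_h^i)\le8\omega_h^i$.

Take $v$ with $\|v\|_{\Gamma_h^k}=1$. Then $\|v\|_2\le1$ and $|v^\top\phi_h^i|\le b_h^i(x_h^i)/\alpha\le\omega_h^i/\alpha$. So no clipping occurs in $\chi_i$, and
$$\sum_{i<k}\chi_i^2P_hf(x_h^i)\le8\sum_{i<k}(v^\top\phi_h^i)^2/\omega_h^i\le8 .$$
By (4), the vector $Z=\sum_{i<k}\phi_h^i\zeta_i/\omega_h^i$ satisfies $\|Z\|_{(\Gamma_h^k)^{-1}}\le\alpha/2$. We also have
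$$(\widetilde P_h^k-P_h)f=\phi^\top(\Gamma_h^k)^{-1}\big(Z-w_h(f)\big),\qquad\|w_h(f)\|_2\le\sqrt d\le\alpha/2 .$$
This proves (a). Claim (b) follows from (a) and $2u_h^k\le4\widetilde u_h^k\le6u_h^k$.

Finally, $1/n\le u_h^k\le u_h^i$. Outside $\mathcal B_h$, (b) and (5) give
$$W_h^k\le\min\{1,8u_h^i+8P_hW_{h+1}^i\}\le8W_h^i,$$
which is (c). ∎

**Lemma D.3.** $\gamma:=W_1^n(s_1)\le C\beta dH\ell/n$.

*Proof.* In this proof, bonuses are evaluated at the visited pair. Let $g_0^k=W_1^k(s_1)$ and $g_h^k=P_hW_{h+1}^k(x_h^k)$. Define
$$T=\max_{0\le h\le H}\sum_kg_h^k,\qquad Y_h^k=\sum_{t>h}\min\{1,7u_t^k\}\in[0,H].$$

Unroll the upper bound of Lemma D.2(b) along $\pi^k$. This shows that $g_h^k$ is at most $1/n$ plus the conditional mean of $Y_h^k$, given the sketches of episode $k$ and the history up to $x_h^k$. The term $1/n$ bounds the probability of meeting a set $\mathcal B_t^k$. Applying (F1) to $Y_h^k/H$ for each $h$,
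$$T\le1+2Hm+14\sum_{k,h}\big(\tfrac1n+b_h^k+\min\{1,q_h^k\}\big).\tag{6}$$

For both $\Lambda_h$ and $\Gamma_h$, the right side of (F3) is at most $2d\log(1+n^2)\le6d\ell$. For $\Lambda_h$, this gives $\sum_k\min\{1,q_h^k\}\le6\beta d\ell$. For $\Gamma_h$, it gives $\sum_ky_h^k\le6d\ell$, where $y_h^k=(b_h^k)^2/(\alpha^2\omega_h^k)\le1$.

By Lemma D.2(a), $\omega_h^k\le2b_h^k+g_h^k+1/n$. Dropping indices, $b^2\le\alpha^2y(2b+g+1/n)$, and therefore
$$b\le2\alpha^2y+\sqrt{\alpha^2y(g+1/n)}\le9H\alpha^2y+\frac{g+1/n}{28H}.$$
Since $H\alpha^2\le\beta$, summing gives $\sum_{k,h}b_h^k\le54\beta dH\ell+(T+1)/28$. So (6) becomes $T\le C\beta dH\ell+T/2$. Lemma D.2(c) gives $n\gamma\le8T$. ∎

Run a policy $\pi$ from state $s$ at stage $h$. Let $t^\star$ be the first stage $t\ge h$ with $x_t\notin\mathcal K_t$, or $H+1$ if there is none. For a sequence of functions $F=(F_t)_t$, write
$$\mathsf S_{h,s}^\pi[F]=\mathbb E^\pi\Big[\sum_{h\le t<t^\star}F_t(x_t)\ \Big|\ s_h=s\Big].$$

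On $\mathcal K_t$, Lemma D.2(a) gives $u_t^n+P_tW_{t+1}^n\le W_t^n$. If $x=(s,a)\notin\mathcal K_t$ and $s\notin\mathcal B_t$, then $W_t^n(x)$ is smaller than its unclipped value, so it equals $1$. Telescoping up to $t^\star$ and using Lemma D.1, every policy satisfies
$$\mathsf S_{h,s}^\pi[u^n]\le1,\qquad\mathsf S_{1,s_1}^\pi[u^n]\le\gamma,\qquad\mathbb P^\pi_{1,s_1}(t^\star\le H)\le\gamma+1/n.\tag{7}$$

### D.2 The Replay Phase

**Lemma D.4.** $\Sigma_h\succeq\Lambda_h^n/8$ *for every $h$.*

*Proof.* Let $\psi_v(x)=\min\{1,(v^\top\phi(x))^2\}$. The variables $\psi_v(x_h^k)$ and $\psi_v(\bar x_h^k)$ have the same conditional mean, determined by $\pi^k$. Apply (F1) once in each phase, on a $1/n$-net of $\{\|v\|_2\le n\}$. For all such $v$ and all $h$,
$$\sum_k\psi_v(x_h^k)\le4\sum_k\psi_v(\bar x_h^k)+CL .$$

Now let $\|v\|^2_{\Lambda_h^n}=\beta$. Then $\|v\|_2\le n$, and $(v^\top\phi_h^k)^2\le q_h^k(x_h^k)$ for $k<n$. So episode $k$ contributes at most $\psi_v(x_h^k)$ to $\|v\|^2_{\Lambda_h^n}$. Hence
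$$\beta\le4\|v\|_{\Sigma_h}^2+CL\le4\|v\|_{\Sigma_h}^2+\beta/2,$$
and the claim follows by homogeneity. ∎

Put $\lambda_h(x)=\|\phi(x)\|_{\Sigma_h^{-1}}$. Lemma D.4 gives $\lambda_h^2\le8u_h^n/\beta$. By (7) and Lemma D.3, for all $\pi,h,s$,
$$\mathsf S_{h,s}^\pi[\lambda^2]\le8/\beta,\qquad\mathsf S_{1,s_1}^\pi[\lambda^2]\le CdH\ell/n.\tag{8}$$

For the rest of this subsection, condition on the design phase. This fixes the sets $\mathcal K_h$ and the functions $\overline V^r$. For bounded $f$, define
$$\xi_h(f)=\Sigma_h^{-1/2}\sum_k\phi(\bar x_h^k)\big(f(\bar s_{h+1}^k)-P_hf(\bar x_h^k)\big),\qquad z_h(x;f)=\frac{\phi(x)^\top\Sigma_h^{-1/2}\xi_h(f)}{\lambda_h(x)} .$$
Both are linear in $f$, and $|z_h(x;f)|\le\|\xi_h(f)\|_2\le2\sqrt n\|f\|_\infty$.

We have $(\widehat P_h-P_h)f=\lambda_hz_h(\cdot\,;f)-\frac1n\phi^\top\Sigma_h^{-1}w_h(f)$. Since $\Sigma_h\succeq I/n$ and $n\ge dH^2$,
$$|(\widehat P_h-P_h)f(x)|\le\lambda_h(x)\big(|z_h(x;f)|+\|f\|_\infty/H\big).\tag{9}$$

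Let $\mathcal G_h$ be generated by stages $1,\dots,h$ of *all* replay episodes. Given $\mathcal G_h$, the states $\bar s_{h+1}^k$ are independent and $\Sigma_h$ is fixed. If $\|f\|_\infty\le\rho$, Hoeffding's lemma gives $\mathbb E[e^{v^\top\xi_h(f)}|\mathcal G_h]\le e^{\rho^2\|v\|_2^2/2}$ for all $v$. Integrating over a Gaussian $v$ yields
$$\mathbb E\big[e^{z_h(x;f)^2/(4\rho^2)}\big|\mathcal G_h\big]\le\sqrt2,\qquad\mathbb E\big[e^{\|\xi_h(f)\|_2^2/(4\rho^2)}\big|\mathcal G_h\big]\le2^{d/2}.\tag{10}$$

Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ contain the functions $s\mapsto\max_a\mathbb 1\{(s,a)\in\mathcal K_h\}\phi(s,a)^\top w$ with $\|w\|_2\le n^3$. It contains $0$ and every $\overline V_h^r$.

**Lemma D.5.** *With $B=C\sqrt L\ge1$, we have $\|\xi_h(f-f')\|_2\le B\|f-f'\|_\infty+1$ for all $h$ and all $f,f'\in\mathcal V_{h+1}$.*

*Proof.* The class $\mathcal V_{h+1}$ has an $n^{-2}$-net of log-cardinality at most $Cd\ell$. Apply the second bound in (10) and Markov's inequality to every pair in the net. Passing from the net to the whole class costs at most $(4\sqrt n+2B)n^{-2}\le1$. ∎

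Lemma D.5 alone would lead to the rate $d^2H^4/\epsilon^2$. The next lemma treats all stages together. For a sequence $f=(f_h)_h$, define the seminorm
$$N(f)=\Big(\sum_{h=1}^HN_h(f)^2\Big)^{1/2},\qquad N_h(f)^2=\sup_\varrho\ \mathbb E_{x\sim\varrho}\,z_h(x;f_{h+1})^2 .$$
The supremum is over probability measures on state-action pairs whose state marginal is at most $\nu_h$.

**Lemma D.6 (Chaining).** $\sup_{r\in\mathcal R}N(\overline V^r)\le\overline N:=CH\sqrt D$.

*Proof.* **One sequence.** Fix $f$ with $\|f\|_\infty\le\rho$. By Jensen's inequality,
$$e^{N_h(f)^2/(4\rho^2)}\le\sum_a\int e^{z_h(s,a;f_{h+1})^2/(4\rho^2)}\,\nu_h(ds).$$
By (3) and (10), the right side has conditional mean at most $\sqrt2\,dA\le e^\kappa$ given $\mathcal G_h$. Since $N_h(f)$ is $\mathcal G_{h+1}$-measurable, iterated conditioning gives $\mathbb E\,e^{N(f)^2/(4\rho^2)}\le e^{H\kappa}$. Hence, with probability at least $1-e^{-t}$,
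$$N(f)\le2\rho\sqrt{H\kappa+t}.\tag{11}$$
Note that $t$ is paid once, and not at each stage.

**All sequences.** Let $\rho_j=2^{-j}H$, and let $j_0$ be the first index with $\rho_{j_0}\le1/n$. Set $\mathcal F_0=\{0\}$. For $1\le j\le j_0$, let $\mathcal F_j$ be the $\rho_j$-net of Proposition 4.1. It has at most $|\mathcal R|$ elements, so
$$\log|\mathcal F_j|\le C2^j\min\{\log|\mathcal R|,d\ell\}.$$

Apply (11) to all differences $f-f'$ with $f\in\mathcal F_j$, $f'\in\mathcal F_{j-1}$ and $\|f-f'\|_\infty\le3\rho_j$. Take $t=\log(10\cdot2^j|\mathcal F_j||\mathcal F_{j-1}|/\delta)$. Except with probability $\delta/10$, all these differences satisfy
$$N(f-f')\le C\rho_j\sqrt{2^jD}=C2^{-j/2}H\sqrt D .$$

Each $\overline V^r$ is the sum of one such difference for every $j\le j_0$ and a remainder of sup-norm at most $1/n$. The remainder has seminorm at most $2\sqrt{nH}/n\le2$. Summing the geometric series proves the lemma. ∎

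### D.3 Proof of Theorem 5.1

Fix $r\in\mathcal R$ and omit it from the notation. The planning argument is deterministic on the events above, so it holds for all $r$ simultaneously.

Let $\eta_h=(\widehat P_h-P_h)\widehat V_{h+1}$. Then $\widehat V$ and $\widehat\pi$ are the optimal value and an optimal policy of the *true* stopped MDP with reward $r+\eta$. In other words,
$$\widehat V_h(s)=\sup_\pi\mathsf S_{h,s}^\pi[r+\eta],\qquad\overline V_h(s)=\sup_\pi\mathsf S_{h,s}^\pi[r].$$
With $\mathcal E_{h,s}=\sup_\pi\mathsf S_{h,s}^\pi[|\eta|]$, it follows that
$$|\widehat V_h(s)-\overline V_h(s)|\le\mathcal E_{h,s},\qquad\overline V_1(s_1)-\mathsf S_{1,s_1}^{\widehat\pi}[r]\le2\mathcal E_{1,s_1}.\tag{12}$$

**A bound at every state.** Set $E_0=2\sqrt{8/\beta}\,(5BH+\overline N)$. For $c_1$ large,
$$E_0\le H,\qquad B\sqrt{8H/\beta}\le\tfrac12.\tag{13}$$
We show by backward induction that $\widehat V_h\in\mathcal V_h$ and $\|\widehat V_h-\overline V_h\|_\infty\le E_0$. Both claims are trivial at stage $H+1$.

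Suppose they hold at all stages after $h$. Then $\|\widehat V_{t+1}\|_\infty\le2H$ for $t\ge h$. The weight vector of $\widehat V_h$ has norm at most $\sqrt d+2Hn^2\le n^3$, so $\widehat V_h\in\mathcal V_h$. By (9) and Lemma D.5, for $t\ge h$,
$$|\eta_t(x)|\le\lambda_t(x)\big(|z_t(x;\overline V_{t+1})|+BE_0+3\big).\tag{14}$$

At $t=h$, Lemma D.5 gives $|z_h(x;\overline V_{h+1})|\le BH+1$. For $t>h$, the law of $s_t$ is dominated by $\nu_t$, so Lemma D.6 gives $\sum_{t>h}\mathbb E^\pi z_t(x_t;\overline V_{t+1})^2\le\overline N^2$. By Cauchy–Schwarz, (8) and (13),
$$\mathcal E_{h,s}\le\sqrt{8/\beta}\,\big(BH+1+\overline N+\sqrt H(BE_0+3)\big)\le\tfrac12E_0+\tfrac12E_0 .$$
Together with (12), this completes the induction.

**A bound at the initial state.** From $s_1$, domination by $\nu_t$ holds at every stage, and the second bound in (8) applies. So (14) gives
$$\mathcal E_{1,s_1}\le C\sqrt{dH\ell/n}\,\big(\overline N+\sqrt H(BE_0+3)\big).$$
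By (13), $\sqrt HBE_0\le\overline N+30B^2H\sqrt{H/\beta}$. By (7), stopping changes the utility of any policy by at most $H(\gamma+1/n)$. Combining these with (12) and Lemma D.3,
$$\max\big\{|\widehat V_1(s_1)-J^*(r)|,\ J^*(r)-J^{\widehat\pi}(r)\big\}\le C\sqrt{\frac{dH^3\ell}n\Big(D+\frac{HL^2}\beta\Big)}+\frac{C\beta dH^2\ell}n.\tag{15}$$

**Choice of parameters.** For $\mathcal R=\mathfrak R$, take $\beta=H\alpha^2$, so that $HL^2/\beta\le L$. For finite $\mathcal R$, take $\beta=H\alpha^2+L^2$, so that $HL^2/\beta\le H$. In each case, let $n\ge3$ be the smallest integer such that $n\ge\beta dH^2$ and the right side of (15) is at most $\epsilon/2$. This gives the two stated bounds on $\tau=2n$.

**The expert's utility.** Let $\psi_h$ and $M_h$ be the mean and second-moment matrix of $\phi(x_h)$ under $\pi^E$. Let $\widehat\psi_h$ be the empirical mean. Since $|r_h|\le1$, we have $\|\theta_h\|_{M_h}\le1$. Writing $M_h^\dagger$ for the pseudoinverse,
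$$\mathbb E\sup_{r\in\mathfrak R}|\widehat J^E(r)-J^{\pi^E}(r)|\le\sum_h\mathbb E\|\widehat\psi_h-\psi_h\|_{M_h^\dagger}\le H\sqrt{d/\tau^E}.$$
Changing one demonstration changes the supremum by at most $2H/\tau^E$. By McDiarmid's inequality, the stated $\tau^E$ makes it at most $\epsilon/2$, except with probability $\delta/10$. A union bound over this event and those of the six lemmas completes the proof. ∎

## Appendix E Proof of Theorem 6.1

**Instances.** Let $M=\lfloor d/4\rfloor$, $H'=\lfloor H/3\rfloor$ and $\Delta=30\epsilon/H'\le1/4$. The states are $s_1$ and the absorbing states $(i,\sigma)\in[K]\times\{\pm1\}$. The actions are *wait* and $0,1,\dots,M$.

At $s_1$, waiting keeps the agent in place. At stage $h\le H'$, action $b\in[M]$ leads to $(i,\sigma)$ with probability $(1+\sigma\Delta\vartheta_{hbi})/(2K)$, where the signs $\vartheta_{hbi}$ are unknown. Every other way of leaving $s_1$ leads to a uniform absorbing state.

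The features indicate the action at $s_1$ and the state elsewhere. They use $M+2+2K\le d$ coordinates, so this is a Linear MDP. The expert always waits, and its demonstrations carry no information about $\vartheta$.

**Rewards.** For $h\le H'$, $b\in[M]$ and $v\in\{\pm1\}^K$, the reward $r^{h,b,v}$ pays:

- $1/2$ for action $b$ at $s_1$ in stage $h$;
- $1/2+27\epsilon$ for action $0$ at $s_1$ in stage $h$;
- $\sigma v_i$ at state $(i,\sigma)$ during the last $H'$ stages.

It is zero elsewhere. These rewards belong to $\mathfrak R$, there are at most $dH2^K$ of them, and the expert has utility $0$ under each.

**Recovering the signs.** Let $y=\frac1K\sum_iv_i\vartheta_{hbi}$. Under $r^{h,b,v}$, leaving by action $b$ at stage $h$ has utility $1/2+30\epsilon y$. Leaving by action $0$ at stage $h$ has utility $1/2+27\epsilon$. Every other choice has utility at most $30\epsilon\le1/4$. We distinguish two cases.

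- If $y=1$, then $J^*=1/2+30\epsilon$, and an $\epsilon$-optimal policy leaves by $(h,b)$ with probability at least $2/3$.
- If $y\le4/5$, then $J^*=1/2+27\epsilon$, and that probability is at most $1/3$.

For a given policy, the probability of leaving by $(h,b)$ does not depend on $\vartheta$. So an $\epsilon$-accurate answer to either problem yields a test that accepts $v=\vartheta_{hb\cdot}$ and rejects every $v$ with at least a tenth of its signs wrong. Choose an accepted $v$ for each $(h,b)$. The resulting estimator satisfies the hypothesis of Lemma B.1.

**Divergence.** Each episode leaves $s_1$ at most once. On average over $(h,b)$, that transition is therefore used at most $\tau/(H'M)$ times in expectation. By Lemma B.1 and (2) with $q=1$,
$$\frac12\le\frac{4\Delta^2}K\cdot\frac\tau{H'M}.$$
Hence $\tau\ge KMH'^3/(7200\,\epsilon^2)=\Omega(dKH^3/\epsilon^2)$. ∎
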